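# Cognitive Diagnostic Models with Unknown Exponential Families: Sharp Identifiability from as Few as Two Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family-based cognitive diagnostic models (ExpCDMs) relate continuous and count responses to binary latent skills. Fitting such a model requires choosing the family. We show that the family can instead be identified from the responses. We leave both the carrier and the sufficient statistic unknown, assume that the statistic has a given dimension $d$ and is not confined to finitely many hyperplanes, and compare the true model with all models that have no more latent classes. For every such family, a mixture of $M\ge2$ classes observed in $G$ groups is generically identifiable if and only if $\min(G,M)\ge d+2$. For locally independent ExpCDMs with $d=1$, at least two attributes, and additive or saturated natural parameters, we give a necessary and sufficient $\mathbf Q$-matrix condition for generic identifiability. Two items can suffice for any number of attributes. When every item has more than $d$ effects, we also give an exact condition without local independence, allowing class-invariant interactions of every order below the test length. In the additive case, these conditions also identify the number of attributes and the $\mathbf Q$-matrix. The proofs use functional transcendence in place of tensor decomposition.

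**Keywords:** Cognitive diagnostic model; Exponential family; Identifiability; Local dependence; $\mathbf Q$-matrix; Semiparametric mixture.

## 1 Introduction

Cognitive diagnostic models (CDMs) explain the responses to $J$ items by $K$ binary attributes. A $\mathbf Q$-matrix records which attributes each item measures. Lee and Gu (2024) extended these models to general responses, such as response times and counts, and introduced the ExpCDMs for estimation. To use an ExpCDM, the analyst must declare that a response time is lognormal or Gamma, or that a count is Poisson. This declaration concerns distributions within unobserved classes. It is therefore natural to ask whether the estimated skills are determined by the data or by the declared family.

Existing theory offers two answers. When the family is known, classical results on finite mixtures often apply (Yakowitz and Spragins, 1968), but the conclusion then rests on the choice of family. When the response distributions are unrestricted, one can use three conditionally independent blocks of items (Allman et al., 2009). The resulting conditions of Lee and Gu (2024, 2025) require at least $2K+1$ items. Dependence among the attributes reduces this to $2K$ for single-attribute items (Gu, 2025). Two unrestricted measurements generally fail to identify even two classes (Hall and Zhou, 2003), and mixtures whose weights vary across groups are only partially identified (Henry et al., 2014).

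Several results lie between these extremes. Leung and Qin (2006) studied mixtures with an unknown carrier and a specified exponential tilt. Gassiat and Rousseau (2016) identified translation mixtures with an unknown error law from two dependent observations, which is the closest precedent for our work. In both cases, the way in which the latent class acts on the response is known. Unknown sufficient statistics appear in Khemakhem et al. (2020) and Zhang and Chen (2022), where the variable indexing the family is observed. In our problem, the statistic, the carrier, and the class membership are all unknown.

We make three contributions, all for non-categorical responses and statistics of given dimension. *First*, we find the exact amount of information that identifies an unknown exponential family from mixtures. For every $d$-dimensional family, the generic threshold is $d+2$ classes and $d+2$ groups. In particular, three groups generically identify any number $M\ge3$ of classes in an unknown one-parameter family. *Second*, for one-parameter families with additive or saturated natural parameters and $K\ge2$, we characterize the $\mathbf Q$-matrices that give generic identifiability under local independence. This addresses, for an infinite-dimensional class of models, the question of weaker and necessary conditions raised by Lee and Gu (2024). Multi-attribute items turn out to be what identifies the family. *Third*, for tests whose items all have more effects than statistics, we show that identifiability survives class-invariant residual interactions of any order up to $J-1$.

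Section 2 defines the models. Section 3 states the results, and Section 4 applies them to a TIMSS design. Section 5 discusses their scope. All proofs are in the Supplementary Material, which follows the main text.

## 2 ExpCDMs with Unknown Families

### 2.1 General Model Setup

Let the response $Y_j$ take values in a $\sigma$-finite measure space $(\mathcal Y_j,\nu_j)$, for $j\in[J]=\{1,\dots,J\}$. We consider joint densities of the responses and a finite latent class $\alpha$ of the form

$$
f(y,\alpha)=h(y)\,w_\alpha\exp\Big\{\sum_{j=1}^J\eta_{j,\alpha}\cdot T_j(y_j)\Big\}. \tag{1}
$$

The carrier $h>0$, the measurable statistics $T_j:\mathcal Y_j\to\mathbb R^{d_j}$, the natural parameters $\eta_{j,\alpha}$, and the weights $w_\alpha>0$ are all unknown. The class proportions are $p_\alpha=\int f(y,\alpha)\,d\nu$, where $\nu=\otimes_j\nu_j$. *Local independence* means that $h(y)=\prod_jh_j(y_j)$.

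The true model is assumed throughout to satisfy the following condition.

**Assumption 1 (Non-categorical responses).** For each $j$, no finite union of affine hyperplanes contains $T_j(y_j)$ for almost every $y_j$.

For $d_j=1$, this says that $T_j$ takes infinitely many values on every set of full measure. No smoothness or monotonicity is required. The assumption holds for the Poisson, Normal, lognormal, Gamma, and Beta families, and for all invertible transformations of them.

In a CDM, the classes are all the profiles $\alpha\in\{0,1\}^K$. Let $\mathrm{pa}(j)=\{k:q_{j,k}=1\}$, which we assume to be nonempty, and set

$$
\eta_{j,\alpha}=\sum_{S\in\mathcal S_j}\beta_{j,S}\prod_{k\in S}\alpha_k,\qquad \beta_{j,S}\in\mathbb R^{d_j}. \tag{2}
$$

Intercepts are absorbed into $h$. Each item is either *additive*, with $\mathcal S_j$ the singletons of $\mathrm{pa}(j)$, or *saturated*, with $\mathcal S_j$ all nonempty subsets of $\mathrm{pa}(j)$. We call $m_j=|\mathcal S_j|$ the number of *effects* of item $j$. We write $K_{-j}$ for the number of attributes measured by the items other than $j$.

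### 2.2 Notions of Identifiability

**Definition 1.** A *competitor* is a model of the form (1) with statistics $\bar T_j:\mathcal Y_j\to\mathbb R^{d_j}$ and at most as many classes as the true model. It need not satisfy Assumption 1 or (2). The true model is *identifiable* if every competitor with the same response distribution has, after relabeling its classes, the same joint density $f(y,\alpha)$ almost everywhere.

Both models are locally independent, except in Section 3.3. Some bound on the number of classes is unavoidable, because writing $h=\bar h\,(1+e^{\lambda\cdot T_1})$ splits every class in two.

**Definition 2.** Given $(\nu_j,T_j)_{j\in[J]}$, the model is *generically identifiable* if there is a Lebesgue null set of parameters $(\beta,w)$ outside which it is identifiable for every admissible carrier that makes (1) a density.

For fixed $h$ and $\beta$, the weights $w$ and the proportions $p$ differ by coordinatewise scaling. Generic identifiability therefore also holds in terms of $(\beta,p)$.

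## 3 Identifiability of ExpCDMs with Unknown Families

### 3.1 Identifiability from a Single Item

We begin with one response $Y$ and a grouping variable $Z\in[G]$ that is independent of $Y$ given the class. The variable $Z$ may be a school, an occasion, or a binned version of other responses. With $M\ge2$ classes, the observed density is

$$
f(y,g)=h(y)\sum_{a=0}^{M-1}w_{g,a}\,e^{\eta_a\cdot T(y)},\qquad \eta_0=0,\quad w_{g,a}>0, \tag{3}
$$

where $T$ has dimension $d$. Definitions 1 and 2 apply with parameters $(\eta,w)$. Competitors may have zero weights.

**Theorem 1.** *Consider model (3) under Assumption 1.*

*(a) For every $d$ and every $T$, the model is generically identifiable if and only if $\min(G,M)\ge d+2$.*

*(b) Let $d=1$, let the $\eta_a$ be distinct, and let $(w_{g,a})$ have rank $M$. Then the model is identifiable if and only if $\{\eta_a\}$ is not an arithmetic progression.*

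Any $d+1$ positive densities belong to some $d$-dimensional exponential family. Part (a) says that one further density generically determines the whole model. The number of classes may be far larger than the number of groups.

Part (b) is a strict statement. It does not use (2), so it applies under any link function.

**Corollary 1.** *In a locally independent model (1), suppose that one item has $d_j=1$, and that its natural parameters are distinct across classes and not in arithmetic progression. Suppose also that the class-conditional joint laws of the remaining responses are linearly independent. Then the model is identifiable.*

The second hypothesis holds whenever another one-parameter item has distinct natural parameters across classes.

### 3.2 A Necessary and Sufficient Condition on the Q-matrix

Most items do not distinguish all $2^K$ profiles. The next theorem covers arbitrary designs.

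**Theorem 2.** *Consider the locally independent model (1)–(2) under Assumption 1, with $K\ge2$ and all $d_j=1$. It is generically identifiable if and only if both of the following conditions hold.*

*A. Each attribute is measured by at least two items, or by an item that also measures another attribute.*

*B. $K_{-j}\ge2$ for every item $j$.*

**Example 1.** Two items that both measure all $K\ge2$ attributes satisfy A and B. So does

$$
\mathbf Q=\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix}.
$$

Here each attribute is measured only once. Nevertheless, all sixteen classes and both response families are generically identifiable.

For comparison, the generic conditions of Lee and Gu (2024, Theorem 2) require three items per attribute and $J\ge2K+1$, with a known family. Their results also cover categorical responses, which Assumption 1 excludes.

### 3.3 Identifiability without Local Independence

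We now allow the true model and its competitors to have any carrier of the form

$$
h(y)=\prod_{i=1}^Jh^{(i)}(y_{-i}), \tag{4}
$$

where $y_{-i}$ omits the $i$th response and each factor is positive and measurable. Every proper subset of the items may thus have an unknown interaction that is common to all classes. No conditional independence among the responses need remain, in contrast to the graphical models of Stanghellini and Vantaggi (2013).

**Theorem 3.** *Consider model (1)–(2) with carriers (4), under Assumption 1. Suppose that $J\ge2$ and $m_j\ge d_j+1$ for every $j$. The model is generically identifiable if and only if $\mathbf Q$ has no zero column and*

$$
2^{K_{-j}}\ge d_j+2\quad\text{for every }j. \tag{5}
$$

*If all $d_j$ are equal, then (5) holds automatically.*

The interaction of order $J$ cannot also be allowed, since a single class could then fit any positive density.

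**Example 2.** Let $J\ge3$ and $K\ge2$. Suppose that, after unknown smooth monotone transformations, the response times are $N(\mu+\mathbf C\alpha,\Sigma)$ given $\alpha$. The positive definite matrix $\Sigma$ is unrestricted and may include continuous speed factors. The carrier has only pairwise interactions, and $\eta_\alpha=\Sigma^{-1}\mathbf C\alpha$. Theorem 3 with an all-ones $\mathbf Q$ gives identifiability for almost every $(\mathbf C,p)$.

In the additive model, the attribute structure is recovered along with the classes.

**Proposition 1.** *Under the identifiability conditions of Theorem 2 or 3, each $T_j$ is generically identified up to an invertible affine map. If the true model and its competitors are additive CDMs, then $K$, $\mathbf Q$, and $\beta$ are also generically identified, up to these maps and up to permutations and flips of the attributes.*

The proofs have three stages. Certain ratios of the observed density cancel the carrier. They are rational functions of exponentials of $T_j$, and also of exponentials of $\bar T_j$. We first show that two such systems of exponentials can share $d_j+1$ algebraically independent functions only if $\bar T_j$ is an affine function of $T_j$. We then show that the true exponential sum divides that of the competitor, and that a nontrivial multiple would need more classes. These two stages take place in a field of functions. A dimension count then extends the conclusion to almost every response.

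## 4 Application to the TIMSS 2019 Design

The response time design in Lee and Gu (2024, Table 2) has $J=29$ and $K=7$, and each item measures two attributes. Their lognormal additive model has $d_j=1$ and $m_j=2$.

By Theorem 3 and Proposition 1, this model remains generically identifiable when the logarithm, the Normal carrier, and the $\mathbf Q$-matrix are unknown, and when class-invariant interactions among up to 28 items are allowed. Under local independence, items 1, 5, 9, and 12 already satisfy the conditions of Theorem 2. These are statements about the population distribution, and they do not imply that four items would give accurate estimates.

## 5 Discussion

Under the conditions above, an exponential family need not be specified in advance. Its dimension, together with the discreteness of the skills, determines it.

Three limitations remain. *First*, the dimensions $d_j$ are given, and Theorem 3 treats only tests in which every item has more than $d_j$ effects. *Second*, the residual interactions in (4) are common to all classes, and $\mathbf Q$ then describes natural parameters rather than marginal means. *Third*, we have not proved convergence rates. Very short tests may require large samples, and quantifying this trade-off would be useful for test design.

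## Supplementary Material

### S.1 Preliminaries

We use two published results.

* **Ax (1971, Theorem 3).** Let $s_1,\dots,s_n$, with $n\ge1$, be real analytic functions on a connected manifold that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(s_1,\dots,s_n,e^{s_1},\dots,e^{s_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.
* **Wilkie (1996); van den Dries and Miller (1994).** A subset of $\mathbb R^n$ defined by finitely many polynomial equations in the coordinates and their exponentials is a finite union of connected analytic manifolds.

The following construction treats all response types at once. By Assumption 1, there is an ultrafilter $\mathcal U_j$ on $\mathcal Y_j$ that contains the complement of every null set and of every set $T_j^{-1}(\text{hyperplane})$. We say that a property holds for *most* $y_j$ if it holds on a member of $\mathcal U_j$.

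Identifying real functions that agree for most $y_j$ gives a field $\mathbb F_j\supset\mathbb R$, with exponentials defined pointwise. Almost-everywhere identities hold in $\mathbb F_j$. Conversely, an identity between measurable functions in $\mathbb F_j$ holds on a set of positive measure. Let $t_j$ and $\bar t_j$ denote the classes of $T_j$ and $\bar T_j$. The coordinates of $t_j$ are $\mathbb R$-linearly independent modulo constants.

For several items we use the product ultrafilter, defined by "for most $y_1$, for most $y_2$, and so on", and call the resulting field $\mathbb F$. This ultrafilter contains all sets of full measure, by Fubini's theorem. The map $\bigotimes_{\mathbb R}\mathbb F_j\to\mathbb F$ is injective. Indeed, suppose that $\sum_ia_i(y_{-J})b_i(y_J)=0$ in $\mathbb F$, with the $b_i$ linearly independent in $\mathbb F_J$. Then all $a_i$ vanish for most $y_{-J}$, and induction applies.

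We omit the index $j$ when discussing one item. The next lemma is a form of Ax's inequality for exponential fields; compare Kirby (2010).

**Lemma 1.** *If $z_1,\dots,z_n\in\mathbb F$, with $n\ge1$, are $\mathbb Q$-linearly independent modulo $\mathbb R$, then $\operatorname{trdeg}_{\mathbb R}\mathbb R(z,e^z)\ge n+1$.*

*Proof.* The ideal of real polynomial relations among $(z,e^z)$ is finitely generated. Hence the set of $s\in\mathbb R^n$ for which $(s,e^s)$ satisfies all these relations contains $z(y)$ for most $y$. So does one of the finitely many connected analytic manifolds that compose this set. On that manifold, the coordinate functions $s_i$ are $\mathbb Q$-independent modulo constants, because any dependence would also hold for $z$. The ring $\mathbb R[s,e^s]$ of functions on the manifold is a quotient of $\mathbb R[z,e^z]$. Ax's theorem gives the bound. ∎

### S.2 Rigidity of the Sufficient Statistic

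Some families satisfy exponential relations. For example, $e^{T_1}+e^{T_2}=1$ for the two coordinates of the Beta statistic. We isolate such relations by minimizing a predimension, a standard device in the theory of exponential fields (Zilber, 2005; Kirby, 2010). Related inequalities for generic powers appear in Bays et al. (2010).

For a finite-dimensional $\mathbb Q$-subspace $U\subset\mathbb F/\mathbb R$, let $\mathbb R\langle U\rangle$ be the field generated over $\mathbb R$ by the representatives of $U$ and their exponentials. By Lemma 1, the integer $\operatorname{trdeg}\mathbb R\langle U\rangle-\dim U$ is nonnegative. Choose $U^*$ to minimize it among the spaces that contain the coordinates of $t$, and put $\mathbb K=\mathbb R\langle U^*\rangle$. By minimality,

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(z,e^z)\ge n\quad\text{if }z_1,\dots,z_n\text{ are }\mathbb Q\text{-independent modulo }U^*\text{ and }\mathbb R. \tag{S1}
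$$

The space $U^*$ is countable and does not depend on the model parameters. Let $L\subset\mathbb F/\mathbb R$ be the real span of the coordinates of $t$.

Given $\beta_1,\dots,\beta_m\in\mathbb R^d$, linearly independent $q_1,\dots,q_n\in\mathbb Q^m$, and $u_1,\dots,u_n\in U^*$, put

$$
v_i=\Big(\sum_lq_{il}\beta_l\Big)\cdot t+u_i\in\mathbb F/\mathbb R. \tag{S2}
$$

Call $\beta$ *regular* if every such family is $\mathbb R$-linearly independent in each of the following cases:

* $n\le d$;
* $n=d+1$ and some $u_i\notin L$.

Almost every $\beta$ is regular. There are countably many conditions, and each fails on an algebraic set. Each such set is proper, because the components of the $v_i$ in $L$, along a fixed complement, can be prescribed freely. In the first case, choose these components to be independent. In the second, choose zero for one index with $u_i\notin L$, and a basis of $L$ for the other indices.

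Let $\Lambda^*=\{\lambda\in\mathbb R^d:\lambda\cdot t\in U^*\}$. Regularity with $n=1$ says that the $\beta_l$ are $\mathbb Q$-independent modulo $\Lambda^*$. Since $\beta_l\cdot t\in\mathbb K$, (S1) shows that the elements $x_l=e^{\beta_l\cdot t}$ are algebraically independent over $\mathbb K$.

**Lemma 2.** *Let $\beta$ be regular, and let $\bar t\in\mathbb F^d$. Suppose that $\mathbb R(x_1,\dots,x_m)$ and $\mathbb R(e^{\lambda\cdot\bar t}:\lambda\in\mathbb R^d)$ share $d+1$ elements that are algebraically independent over $\mathbb R$. Then $\bar t$ is an invertible real affine function of $t$.*

*Proof.* Let $V$ be the $\mathbb Q$-span of the $\beta_l\cdot t$. Let $\bar V$ be the $\mathbb Q$-span of the finitely many $\lambda\cdot\bar t$ needed to express the shared elements. Modulo $U^*$ and $\mathbb R$, these spaces have dimensions $m$ and, say, $\bar m$, and their images intersect in dimension $n$.

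The shared elements remain algebraically independent over $\mathbb K$, because the $x_l$ are. Therefore

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(e^V,e^{\bar V})\le m+\bar m-(d+1).
$$

Let $\bar L\subset\mathbb F/\mathbb R$ be the real span of the coordinates of $\bar t$, and let $d_0=\dim(\bar L\cap\operatorname{span}_{\mathbb R}U^*)\le d$. Adjoining $\bar t$ raises the transcendence degree by at most $d-d_0$. Applying (S1) to a basis of $V+\bar V$ modulo $U^*$ and $\mathbb R$ gives

$$
m+\bar m-n\le m+\bar m-(d+1)+(d-d_0).
$$

Thus $n\ge d_0+1$.

It follows that $\bar L$ contains a family (S2) with $d_0+1$ members. These members also lie in $\operatorname{span}_{\mathbb R}U^*$, so they are $\mathbb R$-dependent. Regularity forces $d_0=d$ and all $u_i\in L$. Then $v_1,\dots,v_d$ are independent elements of $L\cap\bar L$, so $L=\bar L$. ∎

Whenever Lemma 2 applies, we reparametrize the competitor so that $\bar t=t$.

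**The ring of exponential sums.** For each item, choose a $\mathbb Q$-complement $\Gamma_j$ of $\Lambda_j^*$ in $\mathbb R^{d_j}$ that contains the item's regular coefficients. Let $\Gamma=\bigoplus_j\Gamma_j$, and let $\mathbb K$ now be the compositum of the fields $\mathbb K_j$. By (S1) and injectivity of the tensor product, the elements $e^{\gamma\cdot t}$, $\gamma\in\Gamma$, are linearly independent over $\mathbb K$.

Their span $\mathcal R$ is therefore the group algebra $\mathbb K[\Gamma]$. For every real vector $\lambda$, the element $e^{\lambda\cdot t}$ is a *monomial* of $\mathcal R$, meaning an element with exactly one term. Any finite subset of $\mathcal R$ lies in a Laurent polynomial ring, which has unique factorization.

When all $d_j=1$, we instead take $\mathcal R$ to be the ring of real exponential sums, with $\mathbb K=\mathbb R$ and $\Gamma=\mathbb R^J$. This is also a group algebra, since a nonzero exponential sum in one real variable has finitely many zeros.

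### S.3 Auxiliary Lemmas

The Newton polytope $N(F)$ of $F\in\mathcal R$ is the convex hull of its exponents in $\Gamma\otimes_{\mathbb Q}\mathbb R$. We have $N(FH)=N(F)+N(H)$, and the polynomials attached to corresponding faces multiply. In particular, if $F$ divides an element whose exponents all lie in $N(F)$, the quotient is a scalar. The factorization of exponential sums goes back to Ritt (1927); see Gao (2001) for the polytope method.

Call $F$ *admissible* if it has at least three terms, its exponents are $0/1$ combinations of $\mathbb Q$-independent vectors, and its coefficients satisfy $w_aw_b\ne w_cw_e$ for any four distinct terms.

**Lemma 3.** *An admissible $F$ is prime in $\mathcal R$. If $H\ne0$ and $FH$ has no more terms than $F$, then $H$ is a monomial.*

*Proof.* We may extend $\mathbb K$ to its algebraic closure. First consider $P=a+bX+cY+eXY$, where $X$ and $Y$ are monomials with independent exponents and $abc\ne0$. If $ae=bc$, then $P$ is a product of two binomials. Otherwise $P$ is irreducible. To see this, enlarge any lattice containing a proposed factorization so that $X=x^n$ and $Y=y^n$ for basis variables $x$ and $y$. Then

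$$
P=(a+cy^n)+(b+ey^n)x^n
$$

is primitive as a polynomial in $x$, and Eisenstein's criterion applies at a root of $a+cy^n$.

Every exponent of $F$ is a vertex of $N(F)$, and $\dim N(F)\ge2$. Each two-dimensional face is a triangle or a parallelogram, because it projects injectively onto two of the $0/1$ coordinates. Its face polynomial is therefore irreducible.

Suppose that $F=H_1H_2$. On each two-dimensional face, one factor has a monomial face polynomial, and the other accounts for all the edges of the face. These faces are connected through common edges, so the same factor is a monomial on every edge of $N(F)$. The graph of $N(F)$ is connected, so the Newton polytope of that factor is a point. Hence $F$ is irreducible in every Laurent subring that contains it, and it is prime.

For the second claim, the normal fan of $N(FH)$ refines that of $N(F)$. The bound on the number of terms forces the two fans to coincide, and forces $FH$ to be supported on its vertices. Each two-dimensional face polynomial of $FH$ is then a monomial times a polynomial of the form $P$. It has an irreducible factor with a two-dimensional polytope, so it is not a product of binomials. It is therefore irreducible, and the corresponding face polynomial of $H$ is a monomial. As before, $N(H)$ is a point. ∎

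**Lemma 4.** *Let $F=\sum_\alpha w_\alpha e^{\eta_\alpha\cdot t}$ be admissible, with one term per class and $\eta_0=0$. Suppose that $F$ divides $\bar F=\sum_i\bar w_ie^{\bar\eta_i\cdot t}$, which has positive weights and no more summands. Then, after relabeling, $\bar\eta_\alpha=\eta_\alpha+\bar\eta_0$ and $\bar w_\alpha=\kappa w_\alpha$ for some $\kappa>0$.*

*Proof.* By Lemma 3, $\bar F=cF$ for a monomial $c$. The summands must then match one to one, so $\bar w_\alpha e^{\bar\eta_\alpha\cdot t}=c\,w_\alpha e^{\eta_\alpha\cdot t}$. Dividing by the equation for $\alpha=0$ shows that $(\bar\eta_\alpha-\bar\eta_0-\eta_\alpha)\cdot t$ is a real constant. Its coefficient vector is therefore zero, and the claim about the weights follows. ∎

After applying Lemma 4, we absorb $\kappa e^{\bar\eta_0\cdot\bar T(y)}$ into $\bar h$, so that $(\bar\eta,\bar w)=(\eta,w)$.

Next consider one item and a finite set of *cells* $\alpha$. Each cell has a weight $w_\alpha$, a group $g(\alpha)$, and a vector $\xi_\alpha\in\{0,1\}^m$. Put

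$$
\eta_\alpha=\sum_l\xi_{\alpha,l}\beta_l,\qquad F_g(x)=\sum_{g(\alpha)=g}w_\alpha x^{\xi_\alpha},\qquad x(\tau)=(e^{\beta_l\cdot\tau})_{l\le m}.
$$

A *transversal* is a set of $d+2$ cells, in distinct groups, whose vectors $\xi_\alpha$ are affinely independent.

**Lemma 5.** *If a transversal exists, then the following hold for almost every $(\beta,w)$.*

*(a) The vectors $\nabla\log F_g(\mathbf 1)$ have an affine span of dimension at least $d+1$.*

*(b) For almost every $y$, the only $\tau'\in\mathbb R^d$ for which $(F_g(x(\tau')))_g$ is proportional to $(F_g(x(T(y))))_g$ is $\tau'=T(y)$.*

*Proof.* (a) The gradient is the weighted mean of the $\xi_\alpha$ in group $g$. The rank condition holds when the weights concentrate on the transversal. Its failure is an algebraic condition, so it holds almost everywhere.

(b) For almost every $\beta$, any $d+1$ of the vectors $\eta_\alpha$ of the transversal are affinely independent. Fix such a $\beta$ and a point $\tau$. Proportionality at some $\tau'\ne\tau$ means that, for some $s>0$,

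$$
\sum_{g(\alpha)=g}w_\alpha\big(e^{\eta_\alpha\cdot\tau'}-se^{\eta_\alpha\cdot\tau}\big)=0\quad\text{for all }g.
$$

Fix the set of transversal cells for which the bracket vanishes, and let $r$ be its size. For these cells $\eta_\alpha\cdot(\tau'-\tau)=\log s$. Hence $r\le d$, and $(\tau',\log s)$ lies in an affine space of dimension $d+1-r$. The equations express the weights of the other $d+2-r$ transversal cells as smooth functions of this point and of the remaining weights. So $w$ lies in a null set.

The set of exceptional triples $(\beta,w,\tau)$ is $\sigma$-compact, and hence measurable. Fubini's theorem with $\tau=T(y)$ completes the proof. ∎

**Lemma 6.** *Suppose that $\beta$ is regular, that the conclusion of Lemma 5(a) holds, and that $F_+=\sum_gF_g$ is admissible. Suppose that every $h\,F_g(x(T))$ is almost everywhere a real linear combination of functions $\bar h\,e^{\lambda\cdot\bar T}$. Then $\bar t=t$ after an affine reparametrization, and $c=h/\bar h$ belongs to $\mathcal R$.*

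*Proof.* By the Jacobian criterion, some $d+1$ of the ratios $F_g/F_{g'}$ are algebraically independent. They lie in both fields of Lemma 2, which gives $\bar t=t$. Hence $cF_g\in\mathcal R$ for every $g$.

Some $F_g$ is not proportional to $F_+$, so it is not divisible by $F_+$. Since $(cF_+)F_g=(cF_g)F_+$ and $F_+$ is prime, $F_+$ divides $cF_+$ in $\mathcal R$. ∎

### S.4 Proofs of Theorem 1 and Corollary 1

**Part (a).** Let $\min(G,M)\ge d+2$. Take the cells to be the pairs $(g,a)$, with $\beta_a=\eta_a$ for $a\ge1$. Thus $\xi_{g,0}=0$, and $\xi_{g,a}$ is the $a$th unit vector. A transversal exists, and $F_+$ is generically admissible.

Lemma 6 gives $\bar t=t$ and $\bar F_+=cF_+$ with $c\in\mathcal R$. After the normalization following Lemma 4, we have $c=1$ and $\bar\eta=\eta$. Then $\bar F_g=F_g$ for every $g$, so $\bar w=w$. Consequently,

$$
h(y)F_g(x(T(y)))=\bar h(y)F_g(x(\bar T(y)))
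$$

for all $g$ and almost every $y$. Lemma 5(b) gives $\bar T=T$ almost everywhere, and then $\bar h=h$.

For the converse, note that positive densities $f_0,\dots,f_r$ with $r\le d$ lie in the family with carrier $f_0$ and statistics $\log(f_i/f_0)$. If $M\le d+1$, replace the unnormalized component $f_1$ by $f_1+\varepsilon f_0$, and replace $w_{g,0}$ by $w_{g,0}-\varepsilon w_{g,1}$. For small $\varepsilon>0$ and $\eta_1\ne0$, this is a different competitor. If $G\le d+1<M$, use the $G$ group densities themselves as classes.

**Part (b).** Relabel and shift so that $0=\eta_0<\dots<\eta_{M-1}$. If $\eta_a=a\lambda$ for all $a$, put $x=e^{\lambda T}$ and expand each $\sum_aw_{g,a}x^a$ in powers of $x+\varepsilon$. For small $\varepsilon>0$ the coefficients remain positive. This gives a different competitor with $\bar T=\log(x+\varepsilon)$.

Now suppose that the $\eta_a$ are not equally spaced, and normalize the competitor in the same way. Let $V$ and $\bar V$ be the real spans of the $e^{\eta_at}$ and of the $e^{\bar\eta_a\bar t}$. The rank condition and the bound on the number of classes give $\bar V=cV$, where $c=h/\bar h$. Thus $\bar t\notin\mathbb R$, and the two sets of exponentials generate the same field. Its transcendence degree $r$ equals the $\mathbb Q$-rank of $\{\eta_a\}$, and also that of $\{\bar\eta_a\}$.

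Suppose that $r\ge2$. If $\bar t$ were not affine in $t$, Lemma 1 applied to the $2r$ independent exponents would give $2r+1\le r+2$, which is false.

Suppose that $r=1$. Write $\eta_a=\lambda n_a$ with integers $n_a$ whose greatest common divisor is one, and put $x=e^{\lambda t}$. Define $\bar x$ in the same way. Then $\mathbb R(x)=\mathbb R(\bar x)$, so $\bar x$ is a Möbius function of $x$.

Call a point of the complex projective line *special* if the $M$ possible orders of nonzero elements of $V\otimes\mathbb C$ at that point are not consecutive. Multiplication by the rational function $c$ preserves this property. A Vandermonde determinant shows that no point other than $x=0,\infty$ is special. Both of these points are special, because the $n_a$ are not consecutive. The same determinant for $\bar V$ shows that every special point has $\bar x\in\{0,\infty\}$. Hence $\bar x=\kappa x^{\pm1}$, and $\bar t$ is again affine in $t$.

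We may therefore take $\bar t=t$. Since $1\in V$, we have $c\in\mathcal R$. Since $cV$ contains a monomial, $c$ is a monomial. Absorbing it into $\bar h$ gives $(\bar\eta,\bar w)=(\eta,w)$ after relabeling. The rank condition then yields $he^{\eta_aT}=\bar he^{\eta_a\bar T}$ almost everywhere for each $a$. ∎

**Corollary 1.** Choose a finite partition of the sample space of the other responses on which their class-conditional laws remain linearly independent, and discard its null cells. Theorem 1(b) identifies the proportions and the laws of $Y_j$. These laws are linearly independent, so the response distribution determines the class-conditional laws of the other responses. ∎

### S.5 Proof of Theorem 2

**Generic parameters.** The following preparations are shared with Theorem 3. For item $j$, take the cells to be the profiles, with $\xi_\alpha=(\prod_{k\in S}\alpha_k)_{S\in\mathcal S_j}$. Let $g(\alpha)$ be the restriction of $\alpha$ to the set $O$ of attributes measured by the other items. A transversal exists if $m_j\ge d_j+1$ and $2^{|O|}\ge d_j+2$. To see this, put $I=\mathrm{pa}(j)\cap O$.

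* For a saturated item, distinct patterns on $\mathrm{pa}(j)$ have affinely independent vectors $\xi_\alpha$. For each pattern on $I$, pair off patterns on $\mathrm{pa}(j)\setminus I$ with patterns on $O\setminus I$. This gives $\min(m_j+1,2^{|O|})$ suitable cells.
* For an additive item, start with $|I|+1$ profiles that are affinely independent on $I$. While the affine span of the chosen vectors is proper, every unused group contains a vector outside it. Otherwise the span would contain all directions in $\mathrm{pa}(j)\setminus I$ and would project onto $\mathbb R^I$. This again gives $\min(m_j+1,2^{|O|})$ suitable cells.

Let $F(t)=\sum_\alpha w_\alpha e^{\eta_\alpha\cdot t}$. We take $(\beta,w)$ such that:

1. the coefficients of every item are regular;
2. the conclusions of Lemma 5 hold for every item that has a transversal;
3. $F$ is admissible, and so is every sum with at least three terms obtained by fixing some of the $t_j$, either all at $0$ or at $T_j(y_j)$ for almost every $y$.

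These properties hold almost everywhere when $\mathbf Q$ has no zero column. For the third, the coefficients are positive linear forms in disjoint sets of weights, and Fubini's theorem applies.

**Necessity.** An unmeasured attribute can be summed out, which reduces the number of classes. If $2^{K_{-j}}\le d_j+1$, use the groups $g$ as classes, with carrier $hF_0$ and with the statistics $\log(F_g/F_0)$ for item $j$. When B fails, this competitor has at most two classes.

It remains to consider an attribute measured only by one single-attribute item $j$. Then $F=H_0+xH_1$, where $x=e^{\beta_jT_j}$, and $H_0$ and $H_1$ are sums in the other items with the same exponents and positive coefficients. Writing

$$
F=(H_0-\varepsilon H_1)+(x+\varepsilon)H_1
$$

gives a different competitor for small $\varepsilon>0$.

**Sufficiency, Step 1: multi-attribute items.** Let $R$ be the set of multi-attribute items, and call the other items *pure*. Let $a$ range over the patterns of the attributes measured by $R$. Each of the remaining $\ell$ attributes has at least two pure items, by A.

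Fix $j\in R$. The exponentials of the other items are linearly independent across groups, so each $h_jF_g$ lies in the span of the competitor's densities for item $j$. Lemma 6 gives $\bar t_j=t_j$ and $c_j=h_j/\bar h_j\in\mathcal R$.

Put $c=\prod_{j\in R}c_j$, and let $z$ denote the pure responses. For almost every $z$,

$$
\sum_i\bar G_i(z)\,e^{\bar\eta_i\cdot t_R}=c\sum_aG_a(z)\,e^{\eta_a\cdot t_R}. \tag{S3}
$$

Here $i$ indexes the competing classes, each $\bar G_i$ is a product function, and $G_a$ is the sum of the $2^\ell$ true product functions with pattern $a$.

Divide the pure items into two halves, the first containing exactly one item for each of the $\ell$ remaining attributes. As a kernel between the two halves, $G_a$ has rank $2^\ell$.

For each $a$, choose a vertex of the Newton polytope of (S3) of the form $\gamma+\eta_a$, where $\gamma$ is a vertex of $N(c)$. These vertices are distinct, and the coefficient at each is a nonzero multiple of $G_a$. At least $2^\ell$ competing classes must have each of these exponents. This uses all $2^K$ available classes, so no other exponent occurs.

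By Lemma 3, $c$ is a monomial, and hence so is each $c_j$. Absorb the $c_j$ into the $\bar h_j$. The competing classes now form blocks $I_a$ with

$$
|I_a|=2^\ell,\qquad \bar\eta_i=\eta_a\ \ (i\in I_a),\qquad G_a=\sum_{i\in I_a}\bar G_i. \tag{S4}
$$

If $R$ is empty, there is a single block, and (S4) follows directly from the rank bound.

For $j\in R$ and almost every $y_j$, read the equality of densities in the field of the other items and compare monomials. This gives $h_jF_g(x(T_j))=\bar h_jF_g(x(\bar T_j))$ at $y_j$, for all $g$. By Lemma 5(b), $\bar T_j=T_j$ and $\bar h_j=h_j$ almost everywhere.

**Step 2: a pure item has two competing laws.** In (S4), the number of summands equals the rank. On each half, the competing product densities in $I_a$ therefore form a basis of the span of the true ones. By marginalization, every competing density of a pure item lies in the span of its two true densities $f_0$ and $f_1$.

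Three distinct densities in this span cannot lie in a one-parameter exponential family. If they did, we would have

$$
\sum_{i=1}^3\kappa_i\log(a_i+b_ix)=\text{constant},\qquad \sum_i\kappa_i=0,\quad\kappa\ne0,
$$

at infinitely many values of $x=f_1/f_0$. By Rolle's theorem, the derivative of the left side, which is rational, would vanish identically. At least two of the $b_i$ are nonzero, and their poles are distinct, so $\kappa=0$.

Each pure item shares its attribute with another item, so one competing density is not enough. Thus there are exactly two, and they form a basis of the same span.

If the item's attribute is measured by $R$, the spanning property shows that this basis is $\{f_0,f_1\}$. The same holds if the attribute has at least three pure items. In that case, put the given item and another of them in the second half. A product density in the span of $f_0\otimes f_0'$ and $f_1\otimes f_1'$ must be one of these two.

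**Step 3: attributes with exactly two pure items.** Let an attribute outside those measured by $R$ have just the items $j$ and $j'$. Write the true and competing weights as arrays $W$ and $\bar W$, indexed by $a$ and by one binary index for each pure item. Each array has $M=2^K$ nonzero entries. The array $\bar W$ arises from $W$ by an invertible $2\times2$ change of basis $U_i$ in each binary index.

Consider the $2\times2$ slices in the indices $j$ and $j'$. The nonzero slices of $W$ are positive diagonal matrices, no two of which are proportional. So the slices of $\bar W$ span

$$
\mathcal D=\{U_jDU_{j'}^\top:D\text{ diagonal}\}.
$$

Given $a$, each half determines the competing class. Hence each slice of $\bar W$ is diagonal or antidiagonal. If all slices have the same type, the rank-one elements of $\mathcal D$ show that the competing bases are the true ones, up to order.

Otherwise $\bar W=D\otimes W'+X\otimes W''$, where $D$ is diagonal and $X$ is antidiagonal. The determinant on $\mathcal D$ has two distinct linear factors, so $D$ and $X$ are both invertible. Thus $W'$ and $W''$ together have $M/2$ nonzero entries.

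In the true bases, $W'$ and $W''$ are independent linear combinations of the two true subarrays in which the attribute equals $0$ and $1$. Since no two true slices are proportional, each combination has at least $M/2-1$ nonzero entries. This count equals the sum over $a$ of the ranks between the two halves, so a change of basis cannot reduce it.

Hence $M-2\le M/2$, so $M=4$, and each combination has exactly one nonzero entry. The two true slices $D_0$ and $D_1$ are then mapped to multiples of $D$ and $X$, in some order. It follows that $D_1D_0^{-1}$ has trace zero, which contradicts positivity.

All pure items therefore have their true laws. The weights agree by linear independence. ∎

### S.6 Proofs of Theorem 3 and Proposition 1

Necessity follows from the first two constructions in the necessity proof of S.5, which preserve (4). When (5) fails, the competitor has $2^{K_{-j}}\le d_j+1\le m_j<2^K$ classes. If all $d_j$ equal $d$, any item $i\ne j$ gives $2^{K_{-j}}\ge m_i+1\ge d+2$, so (5) is automatic.

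For sufficiency, use the generic parameters of S.5. Say that an element of $\mathcal R$ *omits* an item if all its exponents vanish in that item's coordinates. By additivity of Newton polytopes, an element whose exponents vary in item $i$ cannot divide a nonzero element that omits $i$.

**Step 1: the statistics.** Fix $j$, and write

$$
F(x,z)=\sum_gF_g(x)\,e^{\eta_g\cdot T(z)},
$$

where $z=y_{-j}$ and $\eta_g$ collects the natural parameters of the other items. For two values $z^0$ and $z^1$, let $z^\epsilon$, $\epsilon\in\{0,1\}^{J-1}$, be the points that take each coordinate from one of them. Define

$$
C(x;z^0,z^1)=\prod_\epsilon F(x,z^\epsilon)^{(-1)^{|\epsilon|}}.
$$

In the same alternating product of the observed density, every factor of (4) either cancels or is constant in $y_j$. Thus, for all $(z^0,z^1)$ in a set of full measure, $C$ belongs to both fields of Lemma 2.

Let $u$ be orthogonal to $\nabla_x\log C(\mathbf 1;z^0,z^1)$ for all these pairs. Then

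$$
\sum_\epsilon(-1)^{|\epsilon|}\frac{\partial_uF(\mathbf 1,z^\epsilon)}{F(\mathbf 1,z^\epsilon)}=0
$$

almost everywhere. Fix a typical $z^0$, and read this identity in the field of the variable $z^1$. It expresses $\partial_uF(\mathbf 1,\cdot)/F(\mathbf 1,\cdot)$ as a sum of fractions whose denominators each omit one of the other items.

The element $F(\mathbf 1,\cdot)$ is prime by Lemma 3, and it divides none of these denominators. It therefore divides $\partial_uF(\mathbf 1,\cdot)$, and the quotient is a scalar. Hence $u\cdot\nabla\log F_g(\mathbf 1)$ does not depend on $g$.

By Lemma 5(a), the gradients of the functions $\log C$ span at least $d_j+1$ dimensions. So some $d_j+1$ of the functions $C$ are algebraically independent. Lemma 2 lets us take $\bar t_j=t_j$ for every $j$.

**Step 2: the classes.** For almost every $(y^0,y)$, the alternating product over all $J$ items cancels both carriers:

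$$
\prod_{S\subseteq[J]}\left\{\frac{F\big(T(y_S,y^0_{S^c})\big)}{\bar F\big(\bar T(y_S,y^0_{S^c})\big)}\right\}^{(-1)^{J-|S|}}=1. \tag{S5}
$$

Fix a typical $y^0$. In $\mathcal R$, this identity reads $FP=\bar FP'$, where $P$ and $P'$ are products of nonzero elements that each omit an item. Since $F$ is prime and its exponents vary in every item, $F$ divides $\bar F$. Lemma 4 and the subsequent normalization give $(\bar\eta,\bar w)=(\eta,w)$.

**Step 3: almost every response.** Each set $\{\bar T_i=T_i\}$ has positive measure. Choose a typical $y^0$ in the product of these sets. Fix $j$ and a typical $y_j$, and put $\tau=T_j(y_j)$ and $\tau'=\bar T_j(y_j)$.

Read (S5) in the field of the other items. The factor with $S=[J]\setminus\{j\}$ equals one. Every other factor with $S\ne[J]$ has a numerator and a denominator that omit one of these items. Hence the prime element $F(x(\tau),\cdot)$ divides $F(x(\tau'),\cdot)$. The two have the same exponents, so they are proportional. Lemma 5(b) gives $\tau'=\tau$.

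Thus $\bar T=T$ almost everywhere, and equality of the response densities gives $\bar h=h$. This proves Theorem 3. ∎

**Proposition 1.** The log ratios of the identified class densities determine each function $\eta_{j,\alpha}\cdot T_j$ up to a constant and the choice of a reference class. Generically the $\eta_{j,\alpha}$ span $\mathbb R^{d_j}$. Hence $T_j$ is identified up to an invertible affine map.

Once the statistics are aligned, the set $\{\eta_\alpha\}$ is identified up to translation. In the additive model it equals $\{\sum_k\alpha_kb_k:\alpha\in\{0,1\}^K\}$, where $b_k$ collects the effects of attribute $k$ on all items. The $b_k$ are generically $\mathbb Q$-independent. In their rational span, this set is the vertex set of a $K$-dimensional parallelotope.

An additive competitor has $2^K$ classes, and hence $K$ attributes, and it generates a translate of the same parallelotope. Its effect vectors are the edge vectors, which equal the $b_k$ up to order and sign. Their nonzero blocks determine $\mathbf Q$. ∎
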